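# Uniform Fairness of Exposure in Ranked Bandits: One Impression Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits that rank $M$ arms in every round, so that different positions give different exposure. Each arm $i$ is promised exposure at rate $c_i$. For the position-based model, and more generally for every polymatroid, we prove that any promise that can be kept in the long run can be kept at every time, with a shortfall of less than one top-position impression. This tolerance is sharp. The guarantee is compatible with learning: an online procedure, Fair-Rank, gives it to any learner that outputs fractional exposures meeting the quotas. The total cost is at most $2M^2$, whatever the horizon and the quotas. With a UCB learner and positive quotas, the regret is bounded and depends only logarithmically on $1/c_i$. In the position-based model, we also track every feasible exposure vector from both sides within three impressions, independently of $M$. Finally, we show that finite regret is impossible under full-bandit feedback, which answers a question of Jin, Kim and Suh.

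## 1. Introduction

A recommender that learns from clicks also decides which items get the chance to be clicked. A minimum exposure guarantee protects items from this feedback loop. It is most useful when it holds at every time and on every run.

Patil et al. (2020) obtained such a guarantee, with bounded regret, when one of $M$ arms is played per round. Jin, Kim and Suh (2026), who call the property *uniform fairness*, treated $K$ plays per round. Their algorithms select arm $i$ at least $\lfloor c_it\rfloor$ times by every time $t$ when all $c_i<K/M$. They bound the regret when all $c_i\in(0,1/(M-K+1))$.

In that model, the $K$ slots of a recommendation list are worth the same. Real lists are ranked, and position bias is a main source of unequal exposure (Singh & Joachims, 2018; Biega et al., 2018). This paper asks whether uniform fairness survives ranking, and what it costs a learner.

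There are three obstacles. First, exposures are now real numbers, so the integral flow arguments behind fair schedules for identical slots no longer apply. Second, quotas may use all or nearly all of the available exposure, so a safety margin may build up arbitrarily slowly or not at all. Third, a tight schedule has to be planned ahead, whereas a learner can change its preferences in every round.

Our contributions are as follows.

(i) For every polymatroid and every feasible quota vector, we construct rankings under which no arm is ever a full impression behind (Theorem 3.1 and Corollary 3.2).

(ii) We make any quota-respecting fractional learner uniformly fair, without lookahead, at a total cost of at most $2M^2$ (Theorem 3.3). One resulting policy has both bounded instance-dependent regret for positive quotas and $\tilde O(\sqrt T)$ worst-case regret (Theorem 3.4).

(iii) For arbitrary position weights, we keep every arm within three impressions of its target on both sides (Theorem 4.1). Up to the constant, this extends the proportionate fairness theorem of Baruah et al. (1996) from identical to unequal slots. It yields a learner that is fair on every time window (Theorem 4.2).

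(iv) We prove an $\Omega(\ln T)$ lower bound for the full-bandit problem left open by Jin et al. (Theorem 5.1).

## 2. Problem Formulation

Let $M\ge2$, and write $x(S)=\sum_{i\in S}x_i$. Exposure is described by a known monotone submodular function $f$ on the subsets of $[M]$, with $f(\emptyset)=0$ and $f(\{i\})\le1$. A ranking $\pi=(\pi_1,\dots,\pi_M)$ gives its $k$-th arm the exposure
$$y^\pi_{\pi_k}=f(\{\pi_1,\dots,\pi_k\})-f(\{\pi_1,\dots,\pi_{k-1}\}).$$
The *width* of arm $i$ is the difference between its exposures in first and last place:
$$\omega_i=f(\{i\})-\big(f([M])-f([M]\setminus\{i\})\big)\le1 .$$
We assume $\omega_i>0$, since an arm of width zero is unaffected by the ranking. The main examples are these.

- **Position-based model.** Position $k$ has weight $w_k$, with $1\ge w_1\ge\dots\ge w_M\ge0$. Here $f(S)=w_1+\dots+w_{|S|}$, and every width is $\omega=w_1-w_M$.
- **Multiple plays.** This is the case $f(S)=\min\{|S|,K\}$ with $K<M$, and every width is $1$.
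- **Constrained or diversified lists.** Here $f$ is a matroid rank function or a weighted topic coverage function (Kveton et al., 2014).

Define
$$P=\{x\ge0: x(S)\le f(S)\text{ for all }S\},\qquad B=\{x\in P:x([M])=f([M])\}.$$
A set $S$ is *tight* for $x\in P$ if $x(S)=f(S)$. We use two classical facts (Edmonds, 1970): $B$ is the convex hull of the vectors $y^\pi$, and the tight sets of a point are closed under union and intersection. A quota vector $c$ is *feasible* if $c\in P$. For feasible $c$, put $B_c=\{x\in B:x\ge c\}$.

In round $t$ the policy chooses a ranking, with exposure vector $y_t$. It observes rewards $X_i(t)\in[0,1]$ whose means, given the past and the ranking, are $\theta_iy_{i,t}$. The vector $\theta\in[0,1]^M$ is unknown. Let $n_{i,t}=\sum_{s\le t}y_{i,s}$. A policy is *uniformly fair* if, on every sample path,
$$n_{i,t}>c_it-\omega_i\qquad\text{for all }i\in[M],\ t\le T.\tag{1}$$

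Let $\mathrm{OPT}(T)$ be the largest value of $\sum_i\theta_in_{i,T}$ over sequences of rankings that satisfy the inequalities in (1) at the final time $T$. The fairness aware regret is
$$\mathcal R_c(T)=\mathrm{OPT}(T)-\sum_i\theta_i\,\mathsf E[n_{i,T}].$$
For multiple plays, (1) is equivalent to $n_{i,t}\ge\lfloor c_it\rfloor$, so both definitions agree with those of Jin et al.

## 3. Fair-Rank

### 3.1. Fair Schedules and the Optimal Policy

We begin without learning. Complete proofs of all theorems are in the appendices.

**Theorem 3.1.** *Let $x_1,\dots,x_T\in B$, and let $\mathcal C_t$ be any chain of sets tight for $x_t$. There are rankings $\pi^1,\dots,\pi^T$ such that every member of $\mathcal C_t$ is a prefix of $\pi^t$, and*
$$\sum_{s\le t}y_i^{\pi^s}>\sum_{s\le t}x_{i,s}-\omega_i\qquad\text{for all }i\in[M],\ t\le T.$$

*Sketch of Proof:* Tight sets cut each round into blocks whose internal order is undecided. We shift exposure along paths and cycles of blocks until all blocks are singletons. A cumulative exposure may decrease only when at most one of its terms is undecided. □

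For a feasible $c$, raise all coordinates at unit speed, freezing each one as soon as it belongs to a tight set. Call the result $\bar x=c+u$. At time $\lambda$, the frozen set $\{i:u_i\le\lambda\}$ is a union of tight sets. Hence $\bar x\in B_c$, and **every level set $\{i:u_i\le\lambda\}$ is tight for $\bar x$**.

**Corollary 3.2.** *For $c\ge0$, uniformly fair schedules exist for all $T$ if and only if $c\in P$. For no constant $\gamma<1$ does this remain true with $\gamma\omega_i$ in place of $\omega_i$.*

*Proof.* If $c\in P$, apply Theorem 3.1 with $x_t=\bar x$. Conversely, (1) gives $Tc(S)\le Tf(S)+M$ for all $T$. For sharpness, take $K$ plays and $c_i=K/M$. After $\lceil M/K\rceil-1$ rounds some arm is unplayed, and it is behind by at least $1-K/M$. □

Some structure on the actions is necessary, as the standard Hadamard example shows. Let $H$ be an $m\times m$ Hadamard matrix whose first column is all ones. Take arms $(j,\pm1)$, and let action $a$ select the arms $(j,H_{aj})$. The uniform mixture of actions meets the quota $1/2$ for every arm with $j\ge2$. After $m/2$ rounds, the vector $q$ of action counts satisfies $\|H^\top q\|_2^2\ge m^2/2$, of which the first coordinate contributes $m^2/4$. So one of these arms is behind by at least $\sqrt m/4$.

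For a score vector $U$, let $\mathrm{Greedy}(U)$ start from $c$ and raise the coordinates in nonincreasing order of $U_i$, each as far as $P$ allows. Appendix A shows that $x^*=\mathrm{Greedy}(\theta)$ maximizes $\langle\theta,x\rangle$ over $B_c$, and that
$$\mathrm{OPT}(T)\le T\langle\theta,x^*\rangle+M.\tag{2}$$

### 3.2. Fair-Rank Algorithm

Theorem 3.1 needs all its targets in advance. Suppose instead that a learner reveals a *request* $x_t\in B_c$ only in round $t$.

For $a\in P$ and $z\in B$, let $\mathrm{Fill}(a,z)$ start from $a$ and treat the coordinates with $a_i<z_i$ in turn. Each is raised until it reaches $z_i$ or belongs to a tight set.

---

**Algorithm 1** Fair-Rank

**Input:** $f$, a feasible $c$, a horizon $T$, and a learner.

**Initialize:** Compute $\bar x=c+u$. Set $g_{i,0}=0$ and $\tau_i=\lceil (M-1)/u_i\rceil$, with $\tau_i=\infty$ if $u_i=0$. Obtain rankings $\sigma^1,\dots,\sigma^T$ from Theorem 3.1, using the constant target $\bar x$ and the chain of level sets of $u$.

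**For** $t=1,\dots,T$:

1. Let $N_t=\{i:t\le\tau_i\}$ be the *reserved* arms, and let $F_t=[M]\setminus N_t$ be the *free* arms.
2. Receive $x_t\in B_c$. Put $\tilde x_t=\mathrm{Fill}(a_t,x_t)$, where $a_t$ equals $\bar x$ on $N_t$ and $c$ on $F_t$.
3. Rank $N_t$ first, in the order of $\sigma^t$. Then rank $F_t$ in nonincreasing order of $g_{i,t-1}$.
4. Set $g_{i,t}=g_{i,t-1}+\tilde x_{i,t}-y_{i,t}$ for $i\in F_t$, and $g_{i,t}=0$ for $i\in N_t$.

---

Let $L_i=\max_{0\le t\le T}\sum_{s\le t}(x_{i,s}-y_{i,s})$ be the largest amount by which arm $i$ ever trails the requests.

**Theorem 3.3.** *For every feasible $c$ and every adaptively chosen sequence of requests in $B_c$, Fair-Rank is uniformly fair and $\sum_iL_i\le2M^2$. In particular,*
$$\sum_{t\le T}\langle\theta,y_t\rangle\ge\sum_{t\le T}\langle\theta,x_t\rangle-2M^2 .$$

*Sketch of Proof:* The reserved set is tight, so it can occupy the top of the ranking without interacting with the order of the free arms. Each arm stays reserved until it has saved enough to absorb any online rounding error. Reserving arm $i$ lasts about $M/u_i$ rounds but costs at most $u_i$ per round, so the dependence on the quotas cancels. □

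The initialization takes at most $(M-1)T$ rounding steps, and it is the only place where $T$ is used. By König's lemma, one infinite sequence $(\sigma^t)$ works for all horizons, so a horizon-free policy also exists.

We now specify a learner. Put $\ell_t=3\ln(2Mt)$ and
$$\hat\theta_{i,t}=\min\Big\{1,\frac{\sum_{s<t}X_i(s)}{n_{i,t-1}}\Big\},\qquad r_{i,t}=\min\Big\{1,3\sqrt{\frac{\ell_t}{n_{i,t-1}}}\Big\},$$
with $\hat\theta_{i,t}=0$ and $r_{i,t}=1$ when $n_{i,t-1}=0$. *Fair-Rank-UCB* uses the requests $x_t=\mathrm{Greedy}(U_t)$, where $U_{i,t}=\hat\theta_{i,t}+r_{i,t}$.

Let $I$ be the set of arms whose mean is not maximal. For $i\in I$, let $\Delta_i$ be the distance from $\theta_i$ to the next strictly larger mean. Let $\kappa=f([M])-c([M])$ be the exposure per round that has not been promised.

**Theorem 3.4.** *For every feasible $c$ and every $T$, Fair-Rank-UCB is uniformly fair and*
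$$\mathcal R_c(T)\le8M^2+\min\Big\{12\sqrt{M\kappa T\ell_T},\ \sum_{i\in I}\frac{72\Lambda_i}{\Delta_i}\Big\},\qquad \Lambda_i=\min\Big\{\ell_T,\ 6\ln\frac{220M}{c_i\Delta_i^2}\Big\},$$
*where $\Lambda_i=\ell_T$ if $c_i=0$. In particular, the regret is bounded in $T$ when all quotas are positive.*

*Sketch of Proof:* The regret of the requests is charged to arms that receive more than their quota while their confidence intervals are wide. Theorem 3.3 ensures that requested exposure is delivered. Uniform fairness limits how long an interval can stay wide. □

No slack in the constraint $c\in P$ is assumed. The dependence on $1/c_i$ is logarithmic, whereas the bound in the analysis of Jin et al. grows at least linearly in $1/\min_ic_i$.

## 4. Fair-Rank-W

Condition (1) allows an arm to run ahead of its quota and then be ignored for a long time. This section excludes that behavior in the position-based model, where $\omega=w_1-w_M$. The key is a two-sided schedule.

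**Theorem 4.1.** *In the position-based model, every $x\in B$ admits an infinite sequence of rankings with*
$$|n_{i,t}-tx_i|\le3\omega\qquad\text{for all }i\text{ and }t.$$
*After preprocessing, each ranking is produced with $O(M^2)$ arithmetic operations.*

*Sketch of Proof:* Split the positions at the midpoint of their range of weights, and schedule each part recursively for a flattened target. What remains is to mix exposure streams that have only two distinct rates. A network of pairwise switches does this with additional error $3\omega/2$. The range halves at each level, so the errors sum to $3\omega$. □

*Fair-Rank-W* (for windows) combines these schedules with the UCB requests. The arms with $u_i=0$ keep the top positions and follow a single schedule throughout. The other arms alternate between two kinds of phase, each of which starts a fresh schedule from Theorem 4.1.

1. A *repayment phase* has target $\bar x$ and lasts $\lceil6\omega/\min\{u_i:u_i>0\}\rceil$ rounds.
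2. A *request phase* has target $x_t=\mathrm{Greedy}(U_t)$ and lasts as long as this request is unchanged.

**Theorem 4.2.** *In the position-based model, for every feasible $c$, Fair-Rank-W satisfies*
$$n_{i,t}-n_{i,s}\ge c_i(t-s)-12\omega\qquad\text{for all }i\text{ and }0\le s\le t.$$
*If the quotas are positive and the means are distinct, then $\sup_T\mathcal R_c(T)<\infty$.*

The guarantee thus extends to all windows, at the price of a larger constant than in (1).

## 5. Full-Bandit Feedback

Jin et al. close by asking for uniform fairness and finite regret when only the total reward of the $K$ selected arms is observed. This is impossible under their own assumptions.

**Theorem 5.1.** *Let $2\le K<M$ and $0<c_i<1/(M-K+1)$ for all $i$. There are two fixed multiple-play instances, with independent rewards in $[0,1]$ and distinct means, with the following property. For every $T$, every full-bandit policy that guarantees $n_{i,T}\ge\lfloor c_iT\rfloor$ for all $i$ has, on one of the two instances,*
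$$\mathcal R_c(T)\ge\frac{\ln(T/96)}{4K}.$$

*Sketch of Proof:* An optimal schedule always plays the best $K-1$ arms. A random part of the reward can be moved from arm $K-1$ to each of the lower arms without changing what such a schedule observes. Detecting the move requires dropping a top arm, which costs regret. □

## 6. Related Work

**Fair bandits.** The closest results are those of Patil et al. (2020) and Jin et al. (2026), which concern identical slots. Li et al. (2019) and Liu et al. (2022) study combinatorial actions under quotas that hold asymptotically or in expectation. Our requests follow the optimistic linear programming approach of Liu et al., who obtain constant regret under that weaker requirement. Without quotas, polymatroid and position-based bandits were studied by Kveton et al. (2014) and Lagrée et al. (2016).

**Fair ranking.** Biega et al. (2018) amortize exposure over repeated rankings. Morik et al. (2020) give a controller whose average disparity is $O(1/t)$ under a condition on the merits. Kletti et al. (2022) write any feasible target as a mixture of at most $M$ rankings and schedule them by a balanced word, with a balance guarantee that grows with $M$. To our knowledge, Theorems 3.1 and 4.1 are the first bounds for arbitrary position weights and targets that are independent of both $M$ and $t$.

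**Fair scheduling.** Two-sided error below one is known for one slot (Tijdeman, 1980), for identical slots (Baruah et al., 1996), and for one slot of time-varying weight (Liu & Reis, 2026). The walk in our proof of Theorem 3.1 adapts the alternating cycles of Dinitz et al. (1999). For one weighted slot, its conclusion follows from Morell and Skutella (2020). The new step is to run the walk on blocks of tight chains.

That proof works verbatim if $f$ changes between rounds, with $\omega_i$ the largest width of arm $i$. It therefore gives the one-sided form of the weighted committee conjecture of Liu and Reis. For general time-varying $f$, a two-sided bound with the same constant is false, by the carpooling counterexample of Bérczi et al. (2026).

Three other ingredients have known origins. The vector $u$ is a lexicographically optimal base in the sense of Fujishige (1980). Lemma C.1 is a polymatroid version of the bound for greedy carpooling (see Ajtai et al., 1995). The pairwise merges in Appendix E are those of pivotal sampling (Deville & Tillé, 1998), and they resemble the reductions of Regnier et al. (2011).

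## 7. Summary

In ranked and polymatroid bandits, every feasible exposure quota can be met at all times to within one impression. Imposing this guarantee on a fractional learner costs an amount independent of the horizon and the quotas. Position-based models also admit two-sided and windowed guarantees with absolute constants.

We assume that $f$ is known, and we do not claim that the cost $2M^2$ or the constant $3$ is optimal. We leave open whether Theorem 4.1 extends to all polymatroids.

## A. Properties of Fill and Greedy

**Lemma A.1.** *Let $a\in P$, $z\in B$ and $x=\mathrm{Fill}(a,z)$. Then $x\in B$, $x\ge a$, and $x=a$ on every set tight for $a$. Moreover, $\sum_i(z_i-x_i)^+=\sum_i(a_i-z_i)^+$.*

*Proof.* Coordinates only increase, and those in tight sets cannot move. Let $A$ be the union of the sets tight for $x$. Outside $A$ we have $x_i\ge z_i$. Hence
$$x([M])\ge f(A)+z([M]\setminus A)\ge z([M])=f([M]),$$
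so $x\in B$. Since $x$ and $z$ have equal totals, $\sum(z_i-x_i)^+=\sum(x_i-z_i)^+$. No coordinate is raised beyond $z_i$, so the last sum equals $\sum(a_i-z_i)^+$. □

**Lemma A.2.** *The point $x=\mathrm{Greedy}(U)$ lies in $B_c$. For each prefix $A$ of the order used, $x(A)\ge x'(A)$ for all $x'\in B_c$.*

*Proof.* Just after $A$ has been processed, each of its arms lies in a tight set. The union $S\supseteq A$ of these sets is tight, and the coordinates in $S\setminus A$ still equal those of $c$. Thus $x(A)=f(S)-c(S\setminus A)\ge x'(A)$. The case $A=[M]$ shows that $x\in B$. □

Since $\langle\theta,x\rangle=\int_0^1x(\{i:\theta_i>s\})\,ds$, the point $x^*$ is optimal over $B_c$.

To prove (2), let $z\in B$ be the average exposure of a sequence attaining $\mathrm{OPT}(T)$. Then $c_i-z_i<1/T$ for all $i$. By Lemma A.1, the point $x=\mathrm{Fill}(c,z)\in B_c$ satisfies $\langle\theta,z-x\rangle\le M/T$. This gives (2).

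## B. Proof of Theorem 3.1

We maintain points $z_t\in B$, initially $x_t$. For each $t$ we also maintain a maximal chain of sets tight for $z_t$ that contains $\mathcal C_t$. The differences of consecutive members of this chain are the *blocks* of round $t$. Blocks of different rounds are regarded as distinct.

**Every set $S$ tight for $z_t$ is a union of blocks.** Indeed, suppose $S$ splits the block between consecutive members $A\subset A'$. Then $A\cup(S\cap A')$ is a tight set strictly between them, contradicting maximality.

Call a pair $(i,t)$ *open* if the block of $i$ in round $t$ has at least two arms. Call $(i,t)$ *protected* if at least two of $(i,1),\dots,(i,t)$ are open.

**Lemma B.1.** *If some pair is open, there is a nonzero array $\delta=(\delta_{i,t})$ supported on open pairs such that*

*(a) $\delta$ sums to zero on every block, and*

*(b) $\sum_{s\le t}\delta_{i,s}\ge0$ for every protected pair $(i,t)$.*

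*Proof.* Call an open pair *lone* if it is the only open pair of its arm. For any other open pair $(i,t)$, let $p(i,t)$ be the earliest round other than $t$ in which $i$ is open. Write $e_{i,t}$ for the unit array at $(i,t)$.

The *transfer* $e_{i,p(i,t)}-e_{i,t}$ satisfies (b). This is clear if $p(i,t)<t$. Otherwise $t$ and $p(i,t)$ are the first two open rounds of $i$, and each sum in (b) for arm $i$ contains both. An array supported on lone pairs also satisfies (b), because their arms have no protected pairs.

We now walk through the blocks. Choose an open pair $(i_0,t_1)$, taking a lone one if any exists, and let $D_1$ be its block. Having entered the block $D_k$ of round $t_k$ through arm $i_{k-1}$, choose another arm $i_k\in D_k$. If $(i_k,t_k)$ is lone, stop. Otherwise let $t_{k+1}=p(i_k,t_k)$, and enter the block $D_{k+1}$ of $i_k$ in that round. Stop if this block has been visited before.

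Suppose the walk stops at a lone pair $(i_k,t_k)$. Then it also began at one. Put
$$\delta=\sum_{l=1}^k(e_{i_{l-1},t_l}-e_{i_l,t_l}).$$
The blocks $D_l$ are distinct and $i_{l-1}\ne i_l$, so $\delta$ is nonzero and satisfies (a). It is a sum of transfers and two terms at lone pairs, so it satisfies (b).

Suppose instead that $D_{k+1}=D_j$ with $j\le k$. Then $j<k$, because $t_{k+1}\ne t_k$. Put
$$\delta=\sum_{l=j}^k(e_{i_l,t_{l+1}}-e_{i_l,t_l}).$$
This is a sum of transfers, and each of $D_j,\dots,D_k$ receives one $+1$ and one $-1$. On $D_k$ these fall on the distinct arms $i_{k-1}$ and $i_k$, so $\delta\ne0$. □

While some pair is open, replace $z$ by $z+\varepsilon\delta$, where $\varepsilon$ is the largest number for which every $z_t$ remains in $B$. Nonnegativity needs no separate attention, because the other constraints of $B$ imply
$$z_{i,t}\ge f([M])-f([M]\setminus\{i\})\ge0.\tag{3}$$
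By (a), all tight sets stay tight, so $\varepsilon>0$. Since $B$ is bounded, $\varepsilon$ is finite.

After the step, some set $S$ with $\delta_t(S)>0$ is tight in some round $t$. It is not a union of the old blocks. Extending all chains to maximal ones therefore splits a block. After at most $(M-1)T$ steps, all blocks are singletons. The chain of round $t$ then defines a ranking $\pi^t$ with the required prefixes, and $z_t=y^{\pi^t}$.

Fix $(i,t)$, and consider the first stage at which it is not protected. By (b), the sum $\sum_{s\le t}z_{i,s}$ has not decreased up to this stage. A pair that is not open never reopens, and its entry never changes. So at most one term $z_{i,s}$ of the sum can still change.

If there is such a term, then $(i,s)$ is open. The set $\{i\}$ is then not a union of blocks, so $z_{i,s}<f(\{i\})$. By (3), the final value of this term is lower by less than $\omega_i$. □

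## C. Proof of Theorem 3.3

The set $N_t$ is empty or a level set of $u$. It is therefore a prefix of $\sigma^t$, and it is tight for $a_t$. Also $a_t\in P$, since $0\le a_t\le\bar x$. By Lemma A.1 and $x_t\ge c$,
$$\tilde x_t\in B_c,\qquad \tilde x_t=\bar x\text{ on }N_t,\qquad \sum_i(x_{i,t}-\tilde x_{i,t})^+\le u(N_t).\tag{4}$$

**Lemma C.1.** *For all $t$ and $S\subseteq F_t$, we have $g_t(S)\le|S|\,|F_t\setminus S|$. In particular, $g_{i,t}\le M-1$.*

*Proof.* We use induction on $t$, with $F_0=\emptyset$. Put $\phi(k)=k(|F_t|-k)$. Since $F_{t-1}\subseteq F_t$ and $g_{t-1}$ vanishes outside $F_{t-1}$, every $S\subseteq F_t$ satisfies
$$g_{t-1}(S)\le|S\cap F_{t-1}|\,|F_{t-1}\setminus S|\le\phi(|S|).$$
Suppose that $g_t(S)-\phi(|S|)$ has a positive maximum over $S\subseteq F_t$. Let $S$ be a maximizer of least size $k$.

If $S$ is an initial segment of the order used on $F_t$, then
$$y_t(S)=f(N_t\cup S)-f(N_t)\ge\tilde x_t(S),$$
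because $N_t$ is tight for $\tilde x_t$. This gives $g_t(S)\le g_{t-1}(S)\le\phi(k)$, a contradiction.

Hence some $j\in F_t\setminus S$ precedes some $i\in S$, and so $g_{j,t-1}\ge g_{i,t-1}$. Each coordinate of $g$ changes by at most one, so $g_{i,t}-g_{j,t}\le2$. But comparing $S$ with $S\setminus\{i\}$ and $S\cup\{j\}$ gives
$$g_{i,t}>\phi(k)-\phi(k-1),\qquad g_{j,t}\le\phi(k+1)-\phi(k)=\phi(k)-\phi(k-1)-2.$$
This is again a contradiction. □

In each round $s\le\tau_i$, arm $i$ receives exactly its exposure under $\sigma^s$. Theorem 3.1 and the definition of $g$ therefore give
$$n_{i,t}>\sum_{s\le t}\tilde x_{i,s}-\omega_i-g_{i,t}.\tag{5}$$

If $t\le\tau_i$, then $g_{i,t}=0$, and (1) follows from $\tilde x_s\ge c$. If $t>\tau_i$, the sum in (5) is at least $c_it+u_i\tau_i\ge c_it+M-1$, and (1) follows from Lemma C.1.

Inequality (5) also gives $L_i\le M+\sum_{s\le T}(x_{i,s}-\tilde x_{i,s})^+$. When $u_i>0$, we have $u_i\tau_i\le M-1+u_i\le M$. By (4),
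$$\sum_iL_i\le M^2+\sum_{s\le T}u(N_s)\le M^2+\sum_{i:u_i>0}u_i\tau_i\le2M^2.$$
The reward bound follows because $L_i\ge0$ and $\theta_i\in[0,1]$. □

## D. Proof of Theorem 3.4

Uniform fairness follows from Theorem 3.3.

**Confidence intervals.** Let $\mathcal E_t$ be the event that $|\hat\theta_{i,t}-\theta_i|\le r_{i,t}$ for all $i$. We first show that, under any policy,
$$\mathsf P[\mathcal E_t^c]\le(2Mt)^{-2}.\tag{6}$$
If $X\in[0,1]$ has mean $\mu$ and $|\lambda|\le1$, then $\mathsf Ee^{\lambda X}\le1+\mu(e^\lambda-1)\le e^{\mu(\lambda+\lambda^2)}$. Put $n=n_{i,t-1}$ and $Z=\sum_{s<t}(X_i(s)-\theta_iy_{i,s})$. Iterated conditioning gives $\mathsf Ee^{\lambda Z-\lambda^2n}\le1$.

Apply Markov's inequality with $\lambda=\pm\sqrt{\ell_t/m}$, for every arm and every integer $m\in[\ell_t,t]$. Outside an event of probability at most $2Mte^{-\ell_t}=(2Mt)^{-2}$, all these choices satisfy $|Z|\le|\lambda|n+\ell_t/|\lambda|$. If $n\ge\ell_t$, the choice $m=\lceil n\rceil\le2n$ gives $|Z|\le2\sqrt{\ell_tm}\le3\sqrt{\ell_tn}$. If $n<\ell_t$, then $r_{i,t}=1$. Since $\hat\theta_{i,t},\theta_i\in[0,1]$, this proves (6).

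**One round.** Put $v_t=x_t-c\ge0$ and $v^*=x^*-c\ge0$. On $\mathcal E_t$ we have $\theta_i\le U_{i,t}\le\theta_i+2r_{i,t}$. For $0\le s<\max_i\theta_i$, define
$$A_s=\{i:\theta_i>s\},\qquad s^+=\min_{i\in A_s}\theta_i,\qquad A_s'=\{i:U_{i,t}\ge s^+\}\supseteq A_s.$$
Lemma A.2 gives $v^*(A_s)\le v^*(A'_s)\le v_t(A'_s)$. Hence
$$\langle\theta,x^*-x_t\rangle=\int\big(v^*(A_s)-v_t(A_s)\big)ds\le\int v_t(A'_s\setminus A_s)\,ds.$$
If $i\in A'_s\setminus A_s$, then $\theta_i\le s<s^+\le\theta_i+2r_{i,t}$. This forces $i\in I$ and $\Delta_i\le2r_{i,t}$, and it confines $s$ to an interval of length $2r_{i,t}$. So, on $\mathcal E_t$,
$$\langle\theta,x^*-x_t\rangle\le\sum_{i\in I}2r_{i,t}v_{i,t}\,\mathbb 1\{2r_{i,t}\ge\Delta_i\}.\tag{7}$$

**Summing over rounds.** Fix $i\in I$. Let $t_i\le T$ be the last round with $2r_{i,t}\ge\Delta_i$. Such a round exists because $r_{i,1}=1$. Put $V_{i,t}=\sum_{s\le t}v_{i,s}$. The definition of $L_i$ gives $n_{i,t-1}\ge V_{i,t}-L_i-1$. For $t\le t_i$ we therefore have $r_{i,t}\le\psi(V_{i,t})$, where
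$$\psi(v)=\min\Big\{1,3\sqrt{\ell_{t_i}/(v-L_i-1)^+}\Big\}.$$
Since $\psi$ is nonincreasing,
$$\sum_{t\le t_i}2r_{i,t}v_{i,t}\le2\int_0^{V_{i,t_i}}\psi(v)\,dv\le2L_i+2+G_i,\qquad G_i=12\sqrt{\ell_{t_i}(V_{i,t_i}-L_i-1)^+}.$$

We bound the terms $G_i$ in two ways. First, $\sum_iV_{i,T}=\kappa T$, so the Cauchy–Schwarz inequality gives $\sum_{i\in I}G_i\le12\sqrt{M\kappa T\ell_T}$.

Second, $(V_{i,t_i}-L_i-1)^+\le n_{i,t_i-1}\le36\ell_{t_i}/\Delta_i^2$, so $G_i\le72\ell_{t_i}/\Delta_i$. By (1) and the inequality $\ln z\le\sqrt z$,
$$c_it_i\le2+n_{i,t_i-1}\le2+\frac{108\ln(2Mt_i)}{\Delta_i^2}\le\frac{110\sqrt{2Mt_i}}{\Delta_i^2}.$$
If $c_i>0$, this yields $\sqrt{2Mt_i}\le220M/(c_i\Delta_i^2)$. Hence $\ell_{t_i}\le\Lambda_i$ in all cases.

It remains to collect the other terms. Inequality (2) contributes $M$, and Theorem 3.3 contributes $2M^2$. The terms $2L_i+2$ sum to at most $4M^2+2M$. Each round outside $\mathcal E_t$ costs at most $M$, so by (6) these rounds cost less than $1$ in expectation. The total is at most $6M^2+3M+1\le8M^2$. □

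## E. Proof of Theorem 4.1

A *stream* is a real sequence $(a_t)$. It has *rate* $\alpha$ and *lag* $D$ if $|\sum_{s\le t}a_s-t\alpha|\le D$ for all $t$. A *switch* takes two streams and, in each round, passes their values to two outputs in one of the two possible orders.

**Lemma E.1.** *Let two streams take values in a common interval of length $\rho$, with rates $\alpha,\beta$ and lags $D_1,D_2$. For any $\lambda\in[0,1]$, there is a switch whose first output has rate $\lambda\alpha+(1-\lambda)\beta$ and lag $\lambda D_1+(1-\lambda)D_2+\rho/2$. Its second output satisfies the same statement with $\lambda$ and $1-\lambda$ exchanged.*

*Proof.* Let the inputs be $a_t,b_t$ and the first output $o_t$. We keep
$$d_t=\sum_{s\le t}\big(o_s-\lambda a_s-(1-\lambda)b_s\big)$$
in $[-\rho/2,\rho/2]$. The two possible values of $d_t$ lie on opposite sides of $d_{t-1}$ and are at most $\rho$ apart, so one of them is in this interval. The corresponding error of the second output is $-d_t$. □

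**Lemma E.2.** *Let $m$ streams of lag $D$ take values in a common interval of length $\rho$. Suppose $p$ of them have rate $\alpha$ and the others have rate $\beta<\alpha$. If $q_1,\dots,q_m\in[0,1]$ sum to $p$, then at most $m$ switches produce streams of rates $\beta+q_i(\alpha-\beta)$ and lag $D+3\rho/2$.*

*Proof.* We transform the list $(q_i)$ into a list of zeros and ones, and then undo each step by a switch. Entries equal to $0$ or $1$ are never touched. For $r,s>0$ with $r+s\le1$, we allow two sum-preserving *merges*:
$$(r,s)\to(r+s,0),\qquad(1-r,1-s)\to(1-r-s,1).$$
A switch with $\lambda=r/(r+s)$ undoes either one.

Say that an entry has *excess* $e$ if its stream has lag $D+e\rho/2$. The entries $0$ and $1$ will be input streams, with excess zero. By Lemma E.1, if the merged entry has excess $e$, the two recovered entries have excesses
$$1+\frac r{r+s}\,e\qquad\text{and}\qquad1+\frac s{r+s}\,e.\tag{8}$$

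Call an entry $q$ *low* if $0<q\le1/2$ and *high* if $1/2<q<1$. Its *size* is $\min\{q,1-q\}$. Low entries use the first kind of merge, and high entries use the second.

*Stage 1.* While two low entries, or two high entries, have sizes within a factor of two, merge them.

*Stage 2.* The remaining low entries $r_1<\dots<r_k$ satisfy $r_{j+1}>2r_j$. Their partial sums therefore satisfy $R_j<2r_j$. Merge $R_1=r_1$ with $r_2$, then $R_2$ with $r_3$, and so on, always by the first kind of merge. This leaves one entry $R<1$. Treat the high entries remaining from Stage 1 symmetrically, leaving one entry $1-R'$ with $R'<1$. Put $R=0$ or $R'=0$ if the respective group is empty.

*Stage 3.* The list sums to an integer, so $R=R'$. If $R>0$, merge $(R,1-R)\to(1,0)$.

Each merge reduces the number of entries in $(0,1)$, so there are at most $m$ merges. The final list has exactly $p$ ones and so matches the input streams.

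Now undo the stages, using (8). The two entries of Stage 3 have excess at most $1$. In Stage 2, $R_j<r_{j+1}$, so $R_j$ has coefficient below $1/2$. By backward induction, each partial sum has excess at most $1+\frac12\cdot2=2$. Each $r_j$ then has excess at most $3$, and the same holds for the high entries. In Stage 1 both coefficients are at most $2/3$. Since $1+\frac23\cdot3=3$, all excesses remain at most $3$. □

We prove the theorem by induction on $M$, building a network of switches whose inputs are the constant streams $w_1,\dots,w_M$. Its outputs form a permutation of the weights in every round.

Order the arms so that $x_1\ge\dots\ge x_M$, and put $W_l=w_1+\dots+w_l$. The hypothesis $x\in B$ says that $x$ is *majorized* by $w$: that is, $\sum_{i\le l}x_i\le W_l$ for all $l$, with equality at $l=M$. If $\omega=0$, then $x=w$ and no switch is needed.

Otherwise, let $k$ be the number of weights greater than $(w_1+w_M)/2$, so that $1\le k<M$. Put $\eta=W_k-\sum_{i\le k}x_i\ge0$. Choose $\alpha\ge x_k$ and $\beta\le x_{k+1}$ with
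$$\sum_{i\le k}(\alpha-x_i)^+=\eta=\sum_{i>k}(x_i-\beta)^+.$$
Define $x'_i=\max\{x_i,\alpha\}$ for $i\le k$, and $x'_i=\min\{x_i,\beta\}$ for $i>k$.

We claim that $(x'_1,\dots,x'_k)$ is majorized by $(w_1,\dots,w_k)$. Let $j$ be the number of coordinates of $x$ exceeding $\alpha$. Up to index $j$, the partial sums of $x'$ equal those of $x$. From $j$ to $k$ they are affine, starting at a value at most $W_j$ and ending at $W_k$. The claim follows because $W_l$ is concave in $l$. Applying the same argument to the negated and reversed vectors shows that $(x'_{k+1},\dots,x'_M)$ is majorized by $(w_{k+1},\dots,w_M)$.

Each group of weights has range at most $\omega/2$. By induction, we obtain streams of rates $x'_i$ and lag $3\omega/2$. If $\eta=0$, then $x'=x$ and we are done.

If $\eta>0$, let $J=\{i:x'_i\ne x_i\}$. For $i\in J$ we have $x'_i\in\{\alpha,\beta\}$ and $\beta<x_i<\alpha$. Also $x'(J)=x(J)$. Hence the numbers $q_i=(x_i-\beta)/(\alpha-\beta)$, for $i\in J$, sum to the number of streams in $J$ of rate $\alpha$. Lemma E.2 with $\rho=\omega$ converts these streams to rates $x_i$, with lag $3\omega/2+3\omega/2=3\omega$.

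The recursion splits at most $M-1$ times, and each split uses at most $M$ switches. This gives the operation count. □

## F. Proof of Theorem 4.2

The set $N=\{i:u_i=0\}$ is tight for $c$, so every $x\in B_c$ equals $c$ on $N$. For $S$ disjoint from $N$, it follows that $x(S)\le W_{|N|+|S|}-W_{|N|}$. Thus the restrictions of $x$ to $N$ and to its complement are majorized by the first $|N|$ weights and by the remaining weights, respectively. The policy is therefore well defined. By Theorem 4.1, arms in $N$ lose at most $6\omega$ against their quota on any window.

Now take $i\notin N$, and measure its exposure against the rate $c_i$. By Theorem 4.1:

- a complete repayment phase gains at least $6\omega-3\omega=3\omega$;
- an initial segment of any phase, including a complete request phase, loses at most $3\omega$;
- any other segment of a phase loses at most $6\omega$.

Phases alternate, so a run of complete phases loses at most $3\omega$ in total. A window consists of a segment of one phase, a run of complete phases, and an initial segment of another, any of which may be empty. It therefore loses at most $12\omega$.

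Assume now that the quotas are positive and the means are distinct. Since $n_{i,t}\ge c_it-12$, after a deterministic time every $2r_{i,t}$ is smaller than all gaps between means. From then on, $\mathcal E_t$ implies $x_t=x^*$. By (6), the total number $Q$ of rounds with $x_t\ne x^*$ has finite expectation.

The request changes at most $2Q$ times, so there are at most $2Q+1$ phases of each kind. We compare the reward with $\langle\theta,x^*\rangle$ per round. Each phase, and the single schedule on $N$, loses at most $3M$ to rounding. The target loses at most $M$ in each repayment round and in each round counted by $Q$, and nothing otherwise. Repayment phases have a fixed length, so the expected total loss is bounded. Inequality (2) completes the proof. □

## G. Proof of Theorem 5.1

We first recall the regret decomposition of Jin et al., in the direction we need. Suppose $\theta_1>\dots>\theta_M$. Play arms $1,\dots,K-1$ in every round. In the last slot, play each $j>K$ exactly $\lfloor c_jT\rfloor$ times, and play arm $K$ otherwise. This meets all quotas at time $T$, because $\sum_{j\ge K}c_j<1$. Every policy makes $KT$ plays, so
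$$\mathcal R_c(T)\ge\sum_{i<K}(\theta_i-\theta_K)\,\mathsf E[T-n_{i,T}]+\sum_{j>K}(\theta_K-\theta_j)\,\mathsf E\big[n_{j,T}-\lfloor c_jT\rfloor\big].\tag{9}$$
For a policy that meets the quotas, all the random variables in (9) are nonnegative.

Fix $1/8\ge b_1>\dots>b_M\ge0$. A *coin* is an independent variable that is uniform on $\{0,1/2\}$. Define the rewards of two instances as follows.

| Instance | $i\le K-2$ | $i=K-1$ | $i\ge K$ |
|---|---|---|---|
| $\nu$ | $b_i+1/2$ | $b_i+\text{coin}$ | $b_i$ |
| $\nu'$ | $b_i+1/2$ | $b_i$ | $b_i+\text{coin}$ |

Let $D$ count the rounds in which at least one of the arms $1,\dots,K-1$ is omitted. Let $R$ be the larger of the two regrets.

Under $\nu$, the means decrease with the index, and $\theta_{K-1}-\theta_K\ge1/4$. By (9),
$$R\ge\tfrac14\mathsf E_\nu D\ge\tfrac T{16}\,\mathsf P_\nu[D>T/4].$$
Under $\nu'$, arm $K-1$ is the worst arm, by a margin of at least $1/8$. It is played at least $T-D$ times, and its quota is below $1/2$. Applying (9) after reordering the arms gives
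$$R\ge\tfrac T{32}\,\mathsf P_{\nu'}[D\le T/4].$$

Consider an action with $m\ge1$ arms from $\{K,\dots,M\}$. Its total reward has the same deterministic part in both instances. If $m=1$, the action contains all of $1,\dots,K-1$. The total then includes exactly one coin in each instance, so the two observation laws coincide.

If $m\ge2$, the round is counted by $D$. The total includes at most one coin under $\nu$ and $m$ coins under $\nu'$. Every outcome possible under $\nu$ has probability at least $2^{-m}$ under $\nu'$. The Kullback–Leibler divergence between the two laws is therefore at most $K\ln2$.

By the chain rule, the laws of the full histories satisfy
$$\mathrm{KL}(\mathsf P_\nu,\mathsf P_{\nu'})\le K\ln2\cdot\mathsf E_\nu D\le3KR.$$
The Bretagnolle–Huber inequality states that $\mathsf P_\nu[A]+\mathsf P_{\nu'}[A^c]\ge\frac12e^{-\mathrm{KL}(\mathsf P_\nu,\mathsf P_{\nu'})}$ for every event $A$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Taking $A=\{D>T/4\}$ gives $48R/T\ge\frac12e^{-3KR}$. Hence $T\le96Re^{3KR}\le96e^{4KR}$, which is the claim. □
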